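\documentclass[a4paper,reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\usepackage[textheight=630pt, textwidth=468pt, centering]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\nA}{\mathcal{A}}
\newcommand{\nN}{\mathcal{N}}
\newcommand{\nT}{\mathcal{T}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\rob}{\mathrm{rob}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title[Recovery via local tight frame measurements]{Sharp exponents for recovering a fixed low-rank state via local tight frame measurements}
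\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random tight frame with about $nr$ elements allows the recovery of $n\times n$ matrices of rank $r$. We study what remains of this rate when $n=2^k$ and the frame is a union of tensor products of tight frames of $\CC^2$, as in nonadaptive tomography with single qubit measurements. For a fixed positive semidefinite matrix of rank $r=n^{o(1)}$, the optimal number of frame vectors in the worst case is $nr^{\log_23}$ for exact recovery, but $nr^{2-o(1)}$ for recovery with an error linear in the noise. Both rates hold up to powers of $\log n$. For unions of product bases we determine the two thresholds for every rank up to a factor $O(\log n)$, and we compute their exponents for $r=n^\rho$. The upper bounds are attained almost surely by nuclear norm minimization with a random frame. They are nonuniform, and the constant in the error bound is not quantified.
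\end{abstract}

\maketitle

\section{Introduction}

The theory of low rank recovery shows that an $n\times n$ matrix of rank $r$ can be computed by convex optimization from about $nr$ linear measurements. In quantum state tomography the measurement matrices must have additional structure. If they have rank one, they come from a tight frame. Building on \cite{KRT,KKRT}, Rauhut and Terstiege \cite{RT} proved that a uniformly random (real) tight frame with $m\geq Cnr$ elements gives stable and robust recovery. For a system of $k$ qubits such a frame is highly entangled, whereas most experiments measure each qubit separately. In this note we determine the cost of that restriction. The rate $nr$ is lost, and exact and robust recovery turn out to have different exponents.

Throughout, $n=2^k$ with $k\geq1$, and $\CC^n=(\CC^2)^{\otimes k}$ has the standard basis $e_\alpha$, $\alpha\in\{0,1\}^k$. Vectors $a_1,\dots,a_m$ form a tight frame if $\sum_ja_ja_j^*$ is a positive multiple of the identity. Their measurement map is
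\[
\nA:\CC^{n\times n}\to\CC^m,\qquad \nA(Z)=(a_j^*Za_j)_{j=1}^m .
\]
Let $\mathcal H_n$ be the space of Hermitian $n\times n$ matrices, and let $\norm{\cdot}_1$ and $\norm{\cdot}_2$ be the nuclear and the Frobenius norm. Given data $b=\nA(X)+w$ with $\norm{w}_{\ell_q}\leq\eta$, where $1\leq q\leq\infty$, we use the same program as \cite{RT}:
\begin{equation}\label{eq:nnm}
\min_{Z\in\mathcal H_n}\norm{Z}_1\quad\text{subject to}\quad\norm{\nA(Z)-b}_{\ell_q}\leq\eta .
\end{equation}

\begin{definition}
A \emph{product frame} consists of all vectors $a^{(1)}\otimes\dots\otimes a^{(k)}$, where each $a^{(i)}$ runs through a tight frame of $\CC^2$ that may depend on $i$. If these $k$ frames are orthonormal bases, we speak of a \emph{product basis}. In a \emph{random product basis} they are independent and Haar distributed. A \emph{local tight frame} is a finite union of product frames, with repetitions allowed.
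\end{definition}

In tomography, a product frame is one setting of the measurement device.

\begin{definition}
A tight frame \emph{determines} a positive semidefinite matrix $X$ if $X$ is the only $Y\succeq0$ with $\nA(Y)=\nA(X)$. It determines $X$ \emph{robustly} if there is $\tau<\infty$ such that
\[
\norm{Y-X}_2\leq\tau\norm{\nA(Y-X)}_{\ell_\infty}\qquad\text{for all }Y\succeq0 .
\]
Let $m_\ex(n,r)$ be the least $m$ for which some distribution on local tight frames with at most $m$ vectors determines each fixed $X\succeq0$ of rank at most $r$ with probability at least $1/2$. Let $L_\ex(n,r)$ be the corresponding least number of bases when only unions of product bases are allowed. Define $m_\rob(n,r)$ and $L_\rob(n,r)$ in the same way for robust determination.
\end{definition}

Clearly $m_\ex\leq nL_\ex$ and $m_\rob\leq nL_\rob$. If $X\succeq0$ and $\eta=0$, every feasible point of \eqref{eq:nnm} satisfies $\norm{Z}_1\geq\tr Z=\tr X$, with equality exactly when $Z\succeq0$. Hence the frame determines $X$ if and only if $X$ is the unique solution of \eqref{eq:nnm} for noiseless data.

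The robust threshold is governed by a problem on sumsets. For $D,D'\subset\{0,1\}^k$ put
\[
\nN(D,D')=\bigl\{c\in\{0,1,2\}^k:\ \alpha\in D\text{ or }\beta\in D'\text{ whenever }c=\alpha+\beta\text{ with }\alpha,\beta\in\{0,1\}^k\bigr\},
\]
and let
\[
N_k(r)=\max\bigl\{|\nN(D,D')|:\ |D|+|D'|\leq r\bigr\}.
\]
So $N_k(r)$ is the largest number of sums that can be destroyed by deleting $r$ points from two copies of the cube. We write $|c|=\sum_ic_i$, $\gamma=\log_23$, and $h$ for the binary entropy function. Entropies are in bits. For $\rho=h(\theta)$ with $0\leq\theta\leq1/2$, let $g(\rho)$ be the largest entropy of a distribution on $\{0,1,2\}$ with mean $2\theta$.

Our main result reads as follows.

\begin{theorem}\label{thm:main}
Let $n=2^k$ and $1\leq r\leq n$.
\begin{enumerate}[(a)]
\item For unions of product bases,
\[
\tfrac13r^\gamma\leq L_\ex(n,r)\leq2kr^\gamma+1,\qquad N_k(r)\leq L_\rob(n,r)\leq2kN_k(r)+1 .
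\]
\item For arbitrary local tight frames,
\begin{align*}
m_\ex(n,r)&\geq\tfrac16\,nr^\gamma&&\text{if }r\leq n^{1/3},\\
m_\rob(n,r)&\geq2^{-8}\,nr^{2-4/\log_2(1/\rho)}&&\text{if }2\leq r\leq n^\rho\text{ and }0<\rho<1 .
\end{align*}
\item We have $N_k(r)\leq kr^2/4+r^\gamma$. For fixed $0<\rho<1$ and $k\to\infty$,
\[
N_k(\lfloor n^\rho\rfloor)=n^{g(\rho)+o(1)},\qquad\text{and}\qquad\gamma\rho<g(\rho)<2\rho .
\]
\item The lower bounds for $L_\rob$ in (a) and for $m_\rob$ in (b) also hold for every frame of the respective type whose measurement map is injective on the positive semidefinite matrices of rank at most $r$.
\end{enumerate}
\end{theorem}

For $r=n^{o(1)}$ the theorem gives $m_\ex=nr^{\log_23}$ and $m_\rob=nr^{2-o(1)}$ up to powers of $\log n$. In this range, general single qubit frames therefore have the same exponents as orthonormal bases. By (d), no local tight frame achieves the uniform rate $nr$ of \cite{RT} when $r\to\infty$ in this range, whatever algorithm is used. For $r=\lfloor n^\rho\rfloor$ the two numbers of bases are $n^{\gamma\rho+o(1)}$ and $n^{g(\rho)+o(1)}$, so they differ by a power of $n$. Below the robust threshold, the proof exhibits one matrix near which every frame and every algorithm incur an error of order at least $\sqrt\eta$.

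The upper bounds come from the following random frame $\mathcal F_M$, a union of $2kM+1$ product bases. It contains the standard basis. For each level $j=1,\dots,k$, draw $M$ independent random product bases of the last $k-j$ qubits. (For $j=k$ each consists of the scalar $1$.) Extend each of them in two ways to all $k$ qubits. On the first $j-1$ qubits use the standard basis, and on qubit $j$ use either $(1,\pm1)^T/\sqrt2$ or $(1,\pm\mathrm i)^T/\sqrt2$.

\begin{theorem}\label{thm:upper}
Fix a subspace $R\subset\CC^n$ of dimension at most $r$, and measure with $\mathcal F_M$.
\begin{enumerate}[(a)]
\item If $M\geq\lfloor r^\gamma\rfloor$, then almost surely every $X\succeq0$ with range in $R$ is determined.
\item If $M\geq N_k(r)$, then almost surely every $X_0\succeq0$ with range in $R$ is determined robustly. Moreover, there is $K<\infty$, depending only on $R$ and the frame, such that for all such $X_0$, all $X\in\mathcal H_n$ and all $b=\nA(X)+w$ with $\norm{w}_{\ell_q}\leq\eta$, every solution $X^\sharp$ of \eqref{eq:nnm} satisfies
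\begin{equation}\label{eq:error}
\norm{X-X^\sharp}_2\leq K\bigl(\norm{X-X_0}_1+\eta\bigr).
\end{equation}
\end{enumerate}
\end{theorem}

Let us compare with earlier work. Without locality, $O(r)$ generic orthonormal bases separate all states of rank $r$ \cite{KW}. Cho and Kim \cite{CK} recently achieved tomography with $r$ settings, up to logarithmic factors, using entangling Clifford measurements. Compressed sensing with Pauli observables \cite{GLFBE} is local, but it uses about $nr$ observables and only one expectation value per setting. The bounds for local bases in \cite{BKS} deteriorate exponentially with the number of tensor factors. It is a standard fact that $3^s$ product bases are needed for full tomography of $s$ qubits, and Hansenne et al.\ \cite{H} showed that this many determine all marginals on $s$ qubits. Our lower bound for $L_\ex$ is this standard count. We are not aware of an earlier matching upper bound, or of a lower bound that is nearly quadratic in $r$. Baldwin, Deutsch and Kalev \cite{BDK} showed that a measurement which determines all matrices $X\succeq0$ of rank at most $r$ is automatically robust. Theorem~\ref{thm:main} shows that for a fixed matrix the two requirements are far apart.

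Several ingredients of the proofs are borrowed. Reconstruction along a binary tree of qubit prefixes was used for pure states in \cite{PZD,GGHSS}. The first step in the proof of Lemma~\ref{lem:linear} is a form of the generic initial ideal argument; compare the cone-closed bases of \cite{FGS}. The nearly quadratic lower bound uses the observation of Croot, Lev and Pach \cite{CLP} that a monomial of low degree in two groups of variables has at most half that degree in one group. The entropy estimate for $N_k(r)$ follows the method of Ahlswede, G\'acs and K\"orner \cite{AGK}.

As in \cite{RT}, the error bound is derived from a null space property. We need the usual nonuniform version for positive semidefinite matrices.

\begin{definition}
The map $\nA$ has the \emph{null space property at} $R$ if $Z=0$ is the only $Z\in\mathcal H_n$ with $\nA(Z)=0$ and $v^*Zv\geq0$ for all $v\perp R$.
\end{definition}

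We will reduce this property to injectivity on the linear spaces
\[
\nT(S,T)=\{B\in\CC^{n\times n}:\ u^*Bv=0\text{ for all }u\perp S,\ v\perp T\},
\]
where $S,T\subset\CC^n$ are subspaces. The space $\nT(S,T)$ is spanned by the matrices $uv^*$ with $u\in S$ or $v\in T$. We begin with a counting lemma.

\begin{lemma}\label{lem:count}
For $D,D'\subset\{0,1\}^k$ we have $|\nN(D,D')|\leq|D|^\gamma+|D'|^\gamma+k|D||D'|$.
\end{lemma}

\begin{proof}
Each $c\in\{0,1,2\}^k$ defines a face $\Gamma(c)=\{\alpha\in\{0,1\}^k:c-\alpha\in\{0,1\}^k\}$ of the cube, and distinct $c$ define distinct faces. We first check the well-known fact that $D$ contains at most $|D|^\gamma$ faces. This is clear for $k=0$. For the induction step, split $D$ along the last coordinate into $D_0,D_1\subset\{0,1\}^{k-1}$, and let $\mu\geq\nu$ be their sizes. A face in $D$ corresponds to a face in $D_0$, in $D_1$ or in $D_0\cap D_1$. So there are at most $\mu^\gamma+2\nu^\gamma\leq(\mu+\nu)^\gamma$ of them. The last inequality holds because $(1+x)^\gamma-1-2x^\gamma$ is concave on $[0,1]$ and vanishes at both ends.

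Now let $c\in\nN(D,D')$, and suppose that $\Gamma(c)$ lies neither in $D$ nor in $D'$. If $\beta\in\Gamma(c)\setminus D'$, then $c-\beta\in\Gamma(c)\cap D$. Thus $\Gamma(c)$ meets both $D$ and its complement, and it has an edge from some $\alpha\in D$ to some $\alpha'\notin D$. Then $c-\alpha'\in D'$. The point $c$ is determined by $\alpha$, the direction of the edge and $c-\alpha'$, which leaves at most $k|D||D'|$ possibilities.
\end{proof}

The next lemma is the main step towards the upper bounds.

\begin{lemma}\label{lem:linear}
Let $\dim S+\dim T\leq r$. Suppose that $M\geq N_k(r)$, or that $T=0$ and $M\geq\lfloor r^\gamma\rfloor$. Then the measurement map of $M$ independent random product bases is almost surely injective on $\nT(S,T)$.
\end{lemma}

\begin{proof}
To a matrix $B$ we associate the polynomial in $x,y\in\CC^k$ given by
\begin{equation}\label{eq:poly}
f_B(x,y)=\Bigl(\bigotimes_{i=1}^k(1,x_i)\Bigr)\,B\,\Bigl(\bigotimes_{i=1}^k(-y_i,1)^T\Bigr).
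\end{equation}
Let $\mathcal P$ be the space of polynomials on $\CC^k$ of degree at most one in each variable. Then $B\mapsto f_B$ identifies $\CC^{n\times n}$ with $\mathcal P\otimes\mathcal P$. It identifies $\nT(S,T)$ with $\nT=P\otimes\mathcal P+\mathcal P\otimes P'$, where $P,P'\subset\mathcal P$ have dimensions $\dim S$ and $\dim T$.

The \emph{orbit} of $(p,p')\in\CC^k\times\CC^k$ consists of the points obtained by exchanging $p_i$ and $p_i'$ for all $i$ in some subset of $\{1,\dots,k\}$. Almost surely, the $i$th factor of a random product basis consists of multiples of $(1,\overline{p_i})^T$ and $(1,\overline{p_i'})^T$. Here $p_i'=-1/\overline{p_i}$, and the $p_i$ are independent and have densities. These two vectors are also multiples of $(-p_i',1)^T$ and $(-p_i,1)^T$, respectively. Hence the measurements of $B$ in this basis are, up to nonzero factors, the values of $f_B$ on the orbit of $(p,p')$.

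It suffices to find $M$ complex pairs $(p,p')$, not subject to $p_i'=-1/\overline{p_i}$, such that evaluation on their orbits is injective on $\nT$. Indeed, a maximal minor of the evaluation matrix is then a nonzero polynomial in these pairs. After we substitute $p_i'=-1/\overline{p_i}$ and clear denominators, it becomes a nonzero polynomial in the $p_i$ and their conjugates. Such a polynomial vanishes only on a null set.

\emph{Step 1: reduction to monomials.} Order $\{0,1\}^k$ by the weight $\omega(\alpha)=\sum_i2^i\alpha_i$. Let $u(z)$ be the column vector formed by a basis of $P$. Let $D$ be the set of all $\alpha$ for which $\partial^\alpha u$ is not in the span, over the field $\CC(z)$, of the $\partial^\beta u$ with $\omega(\beta)<\omega(\alpha)$. The vectors $\partial^\alpha u(z)$ are the Taylor coefficients of $u$ at $z$, so $|D|=\dim P$.

The set $D$ is closed downwards in the coordinatewise order. To see this, let $\alpha\notin D$ and $\alpha_i=0$. Apply $\partial_i$ to a relation $\partial^\alpha u=\sum_{\omega(\beta)<\omega(\alpha)}\lambda_\beta(z)\partial^\beta u$. Since $\partial_i^2u=0$, this expresses $\partial_i\partial^\alpha u$ through derivatives of smaller weight. So the complement of $D$ is closed upwards. Define $D'$ from $P'$ in the same way. By the definition of $N_k(r)$, or by Lemma~\ref{lem:count} if $T=0$, we have
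\begin{equation}\label{eq:size}
|\nN(D,D')|\leq M .
\end{equation}

Fix $z\in\CC^k$ at which every initial segment of the two lists of derivatives has its generic rank. Gaussian elimination gives a basis $u_\alpha$, $\alpha\in D$, of $P$ with
\[
u_\alpha(z+x)=x^\alpha+\text{terms of larger weight}.
\]
For $\alpha\notin D$ put $u_\alpha(z+x)=x^\alpha$, and define $u'_\beta$ from $P'$ likewise. The products $u_\alpha(x)u'_\beta(y)$ with $\alpha\in D$ or $\beta\in D'$ form a basis of $\nT$. With $\Phi_t(x)=(z_i+t^{2^i}x_i)_{i=1}^k$ we have
\[
\lim_{t\to0}t^{-\omega(\alpha)-\omega(\beta)}\,u_\alpha(\Phi_t(x))\,u'_\beta(\Phi_t(y))=x^\alpha y^\beta .
\]
The map $(x,y)\mapsto(\Phi_t(x),\Phi_t(y))$ takes orbits to orbits, and full column rank is an open condition. It is therefore enough to find $M$ orbits on which evaluation is injective for
\[
\nT_0=\operatorname{span}\{x^\alpha y^\beta:\ \alpha\in D\text{ or }\beta\in D'\}.
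\]

\emph{Step 2: reduction to symmetric polynomials.} For $c\in\{0,1,2\}^k$ let $\pi_c=\sum_{\alpha+\beta=c}x^\alpha y^\beta$. This is the product over $i$ of $1$, $x_i+y_i$ or $x_iy_i$, according to whether $c_i$ is $0$, $1$ or $2$. Different $\pi_c$ have no monomial in common. Hence a linear combination of them lies in $\nT_0$ exactly when it lies in
\[
\Sigma=\operatorname{span}\{\pi_c:\ c\in\nN(D,D')\}.
\]
By \eqref{eq:size} we can choose $M$ points $(p,p')$, each with $p_i\neq p_i'$ for all $i$, such that no nonzero element of $\Sigma$ vanishes at all of them.

Suppose that $f\in\nT_0\setminus\{0\}$ vanishes on the orbits of these points. Expanding in the bases $1$, $x_i+y_i$, $x_iy_i$, $x_i-y_i$, we write
\[
f=\sum_{I\subset\{1,\dots,k\}}f_I\prod_{i\in I}(x_i-y_i),
\]
where $f_I$ is a combination of those $\pi_c$ for which $c$ vanishes on $I$. Exchanging $x_i$ and $y_i$ for $i\in J$ multiplies the term with index $I$ by $(-1)^{|I\cap J|}$. By Fourier inversion on $\{0,1\}^k$, each term vanishes at the $M$ points, and so does each $f_I$.

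Choose $I$ maximal with $f_I\neq0$. Let $\delta_i$ be the operator that applies $\frac12(\partial_{x_i}-\partial_{y_i})$ and then sets $x_i=y_i=0$. It annihilates $1$, $x_i+y_i$ and $x_iy_i$, and it maps $x_i-y_i$ to $1$. By maximality of $I$ we get $f_I=(\prod_{i\in I}\delta_i)f$. Since $D$ and $D'$ are closed downwards, each $\delta_i$ maps $\nT_0$ into itself. Thus $f_I\in\nT_0$, and therefore $f_I\in\Sigma$. This contradicts the choice of the points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $Z\in\mathcal H_n$ and a binary string $\sigma$ of length at most $k$, let $Z_\sigma$ be the principal submatrix whose indices begin with $\sigma$. If $\sigma$ has length $j-1$, we write
\[
Z_\sigma=\begin{pmatrix}Z_{\sigma0}&B_\sigma\\ B_\sigma^*&Z_{\sigma1}\end{pmatrix}.
\]
Let $\Pi$ be the orthogonal projection onto $R$, and define
\[
S_\sigma=\operatorname{range}\Pi_{\sigma0},\qquad T_\sigma=\{v:\ (u,v)\in\ker\Pi_\sigma\text{ for some }u\}^\perp .
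\]
Since $\Pi_\sigma\succeq0$, we have $(u,0)\in\ker\Pi_\sigma$ exactly when $u\perp S_\sigma$. Hence $\dim\ker\Pi_\sigma=\dim S_\sigma^\perp+\dim T_\sigma^\perp$, that is,
\[
\dim S_\sigma+\dim T_\sigma=\rank\Pi_\sigma\leq r .
\]
These finitely many subspaces depend only on $R$. Also $N_{k-j}(r)\leq N_k(r)$, as one sees by appending zeros. By Lemma~\ref{lem:linear}, the following holds almost surely for all $j$ and all $\sigma$ of length $j-1$. The $M$ random bases of level $j$ are injective on $\nT(S_\sigma,0)$ in case (a), and on $\nT(S_\sigma,T_\sigma)$ in case (b). (For $j=k$ this is trivial.) We work on this event.

Let $Z\in\mathcal H_n$ with $\nA(Z)=0$. In case (a) we assume that $Z=Y-X$, where $X,Y\succeq0$ and the range of $X$ lies in $R$. In case (b) we assume that $v^*Zv\geq0$ for all $v\perp R$. We prove $Z_\sigma=0$ by downward induction on the length of $\sigma$. For length $k$ this follows from the measurements in the standard basis.

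Let $\sigma$ have length $j-1$, and suppose that $Z_{\sigma0}=Z_{\sigma1}=0$. Let $a$ be a vector from one of the random bases of level $j$. For $\zeta\in\{1,\mathrm i\}$ the frame contains $e_\sigma\otimes2^{-1/2}(1,\zeta)^T\otimes a$, and the corresponding measurement of $Z$ equals $\operatorname{Re}(\zeta a^*B_\sigma a)$. Hence $a^*B_\sigma a=0$. To conclude that $B_\sigma=0$, it remains to place $B_\sigma$ in the appropriate space.

In case (a), the range of $Y_{\sigma0}=X_{\sigma0}$ lies in $S_\sigma$, because $X$ is bounded above by a multiple of $\Pi$. In a positive semidefinite block matrix, the range of the upper right block lies in the range of the upper left block. Applying this to $X_\sigma$ and $Y_\sigma$ gives $B_\sigma\in\nT(S_\sigma,0)$.

In case (b), every $v\in\ker\Pi_\sigma$ satisfies $e_\sigma\otimes v\perp R$. So the Hermitian form of $Z_\sigma$ is positive semidefinite on $\ker\Pi_\sigma$. If $u\perp S_\sigma$, then $(u,0)$ lies in this kernel, and the form vanishes on it because $Z_{\sigma0}=0$. By the Cauchy--Schwarz inequality, $u^*B_\sigma v=0$ for all $(u',v)\in\ker\Pi_\sigma$. This says that $B_\sigma\in\nT(S_\sigma,T_\sigma)$.

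The induction ends with $Z=0$. This proves (a), and in case (b) it proves the null space property at $R$. Put $Q=\id-\Pi$, and let $Z_-\succeq0$ denote the negative part of $Z$. By homogeneity and compactness of the unit sphere, there is $\tau<\infty$ with
\begin{equation}\label{eq:nsp}
\norm{Z}_2\leq\tau\bigl(\norm{\nA(Z)}_{\ell_\infty}+\tr(QZQ)_-\bigr)\qquad\text{for all }Z\in\mathcal H_n .
\end{equation}
For $Z=Y-X_0$ with $Y\succeq0$ the last term vanishes, so $X_0$ is determined robustly.

Finally, take $Z=X^\sharp-X_0$. The frame vectors have norm one, so $\norm{\nA(Z)}_{\ell_\infty}\leq2\eta+\norm{X-X_0}_1$. Since $X$ is feasible, $\norm{X^\sharp}_1\leq\norm{X}_1$. The standard basis gives $|\tr(X-X^\sharp)|\leq2n\eta$. As $QZQ=QX^\sharp Q$, we obtain
\[
\tr(QZQ)_-\leq\tr X^\sharp_-=\tfrac12\bigl(\norm{X^\sharp}_1-\tr X^\sharp\bigr)\leq\tfrac12\bigl(\norm{X}_1-\tr X\bigr)+n\eta\leq\norm{X-X_0}_1+n\eta .
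\]
Now \eqref{eq:nsp} and the triangle inequality give \eqref{eq:error}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds in (a) follow from Theorem~\ref{thm:upper}, and the first claim of (c) follows from Lemma~\ref{lem:count}.

\emph{Step 1: what a product frame sees.} The traceless $2\times2$ matrices have the basis
\[
F_0=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad F_1=\begin{pmatrix}-1&0\\0&1\end{pmatrix},\qquad F_2=\begin{pmatrix}0&0\\-1&0\end{pmatrix}.
\]
Put $F_c=F_{c_1}\otimes\dots\otimes F_{c_k}$. Under \eqref{eq:poly}, the matrix $F_c$ corresponds to $\pi_c$.

Consider a product frame with $m'$ vectors, and let $a$ run through its $i$th factor. The functionals $F\mapsto a^*Fa$ on the traceless matrices span a space $E_i$ of dimension $d_i\in\{1,2,3\}$. By tightness they add up to zero, so the $i$th factor has at least $d_i+1$ vectors. Therefore
\begin{equation}\label{eq:cost}
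\prod_{i=1}^k\frac{d_i+1}{2}\leq\frac{m'}{n}.
\end{equation}
On the span of the $F_c$, all measurements of the product frame belong to $E_1\otimes\dots\otimes E_k$. In particular, a product basis imposes only one linear condition on this span.

\emph{Step 2: the lower bounds for exact recovery.} Let $s=\lfloor\log_2r\rfloor$, so that $3^s>r^\gamma/3$. For a set $I$ of $s$ qubits, let $X_I$ be the tensor product with factors $\id$ on $I$ and $e_0e_0^*$ elsewhere. Its rank is $2^s\leq r$. The tensor products with traceless factors on $I$ and $e_0e_0^*$ elsewhere span a space of dimension $3^s$, which is closed under taking adjoints. If $\nA$ is not injective on this space, then it annihilates a nonzero Hermitian element $H$ of it. In that case $X_I+tH\succeq0$ for small $t$, and $X_I$ is not determined. So a frame that determines $X_I$ satisfies
\begin{equation}\label{eq:exact}
\sum\ \prod_{i\in I}d_i\geq3^s,
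\end{equation}
where the sum runs over its product frames. For product bases this gives $L_\ex\geq3^s$.

Now let $r\leq n^{1/3}$, so that $s\leq k/3$, and choose $I$ uniformly at random. By Maclaurin's inequality and $1+x\leq\mathrm e^x$,
\[
\mathbb E\prod_{i\in I}d_i\leq\Bigl(\frac1k\sum_{i=1}^kd_i\Bigr)^s\leq\prod_{i=1}^k\mathrm e^{(d_i-1)/3}\leq\prod_{i=1}^k\frac{d_i+1}{2}.
\]
By \eqref{eq:cost}, \eqref{eq:exact} and Markov's inequality, a local tight frame with at most $m$ vectors determines at most a fraction $m/(3^sn)$ of the matrices $X_I$. Averaging over the frame gives $m_\ex\geq3^sn/2\geq nr^\gamma/6$.

\emph{Step 3: the obstruction to robustness.} Let $|D|+|D'|\leq r$. Let $S$ be the span of the $e_\alpha$ with $\alpha\in D$, and let $T$ be the span of the $e_{\mathbf 1-\beta}$ with $\beta\in D'$, where $\mathbf 1=(1,\dots,1)$. Under \eqref{eq:poly}, the monomial $x^\alpha y^\beta$ corresponds to $\pm e_\alpha e_{\mathbf 1-\beta}^*$. Hence $F_c\in\nT(S,T)$ for all $c\in\nN(D,D')$. Let $\Pi$ be the orthogonal projection onto $S+T$. It has rank at most $r$ and does not depend on the frame. Suppose that
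\begin{equation}\label{eq:kernel}
\nA(B)=0\quad\text{for some nonzero }B\in\operatorname{span}\{F_c:\ c\in\nN(D,D')\}.
\end{equation}
We claim that $\Pi$ is then not determined robustly, and that $\nA$ is not injective on the positive semidefinite matrices of rank at most $r$.

Replacing $B$ by $\mathrm iB$ if necessary, we may assume that $H=B+B^*\neq0$. We have $\nA(H)=0$ and $(\id-\Pi)H(\id-\Pi)=0$. Therefore $G=H\Pi-\frac12\Pi H\Pi$ satisfies $G=G\Pi$ and $G+G^*=H$. For real $t$, the matrices
\[
X_t=(\Pi+tG)(\Pi+tG)^*=\Pi+tH+t^2GG^*
\]
are positive semidefinite and have rank at most $r$. As $t\downarrow0$,
\begin{equation}\label{eq:sqrt}
\norm{X_t-\Pi}_2=t\norm{H}_2+O(t^2),\qquad\norm{\nA(X_t-\Pi)}_{\ell_\infty}=O(t^2).
\end{equation}
This proves the first claim. Next, $B\in\nT(S,T)$ has rank at most $r$, so $B=UV^*$ with $n\times r$ matrices $U,V$. The matrices $(U+V)(U+V)^*$ and $(U-V)(U-V)^*$ differ by $2H$, which proves the second claim.

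By Step 1, \eqref{eq:kernel} holds for every union of fewer than $|\nN(D,D')|$ product bases. This completes the proof of (a), and of (d) for product bases.

\emph{Step 4: robust recovery with arbitrary local tight frames.} Let $2\leq r\leq n^\rho$, and write $V(l,s)=\sum_{j\leq s}\binom lj$. Let $s\geq1$ be minimal with $2V(k,s)>r$, and let $l<k$ be maximal with $2V(l,s)\leq r$. Since $V(l+1,s)\leq2V(l,s)$, we have $V(l,s)>r/4$.

Let $D$ consist of the $\alpha\in\{0,1\}^k$ that are supported in $\{1,\dots,l\}$ and have $|\alpha|\leq s$. Let $\mathcal C$ consist of the $c\in\{0,1,2\}^k$ that are supported there and have $|c|\leq2s$. If $c=\alpha+\beta$ lies in $\mathcal C$, then $|\alpha|\leq s$ or $|\beta|\leq s$. Hence $\mathcal C\subset\nN(D,D)$. Moreover $D+D\subset\mathcal C$, and each $c\in\mathcal C$ has at most $4^s$ representations as a sum. Thus
\[
|\mathcal C|\geq4^{-s}|D|^2>4^{-s}r^2/16 .
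\]

We bound the number of conditions that a product frame with $m'$ vectors imposes on the span of the $F_c$, $c\in\mathcal C$. By Gaussian elimination, $E_i$ has a basis $\varphi_{i,0},\dots,\varphi_{i,d_i-1}$ such that $\varphi_{i,j}$ vanishes on $F_0,\dots,F_{j-1}$. The product $\varphi_{1,j_1}\otimes\dots\otimes\varphi_{k,j_k}$ vanishes on our span unless $j_1+\dots+j_k\leq2s$. The number of remaining products is at most
\[
\sum_{j_1<d_1}\cdots\sum_{j_k<d_k}2^{2s-j_1-\dots-j_k}=4^s\prod_{i=1}^k(2-2^{1-d_i})\leq4^s\prod_{i=1}^k\frac{d_i+1}{2}\leq4^s\,\frac{m'}{n}.
\]
A local tight frame with $m$ vectors therefore imposes at most $4^sm/n$ conditions. So \eqref{eq:kernel} holds whenever $m\leq nr^2/16^{s+1}$.

It remains to bound $s'=s-1$. By minimality of $s$ we have $2^{s'}\leq V(k,s')\leq r$, so $s'\leq\rho k$. If $s'\geq1$, then $r\geq\binom{k}{s'}\geq(k/s')^{s'}\geq\rho^{-s'}$. In all cases $16^{s'}\leq r^{4/\log_2(1/\rho)}$. Together with Step 3 this completes the proof of (b) and (d).

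\emph{Step 5: the function $g$.} For $0<\theta<1/2$, the entropy maximizing distribution with mean $2\theta$ is proportional to $(1,x,x^2)$, where $x\in(0,1)$ increases with $\theta$ and
\[
\frac{1-\theta}{\theta}=\frac{2+x}{x(1+2x)} .
\]
The derivative of its entropy with respect to $\theta$ is $2\log_2(1/x)$, and $h'(\theta)=\log_2\frac{1-\theta}{\theta}$. Substituting $x=\mathrm e^{-2y}$ gives
\[
g'(\rho)=\frac{2}{1+\psi(y)/y},\qquad\psi(y)=\operatorname{artanh}\bigl(\tfrac13\tanh y\bigr).
\]
Since $\psi(0)=0$ and $\psi'(y)=3/(9+8\sinh^2y)$, the quotient $\psi(y)/y$ decreases strictly from $1/3$ to $0$ on $(0,\infty)$. So $g'$ decreases strictly from $2$ to $3/2$ on $(0,1)$. Thus $g$ is continuous, increasing and strictly concave on $[0,1]$. As $g(0)=0$ and $g(1)=\gamma$, we obtain $\gamma\rho<g(\rho)<2\rho$ for $0<\rho<1$.

\emph{Step 6: the exponent of $N_k(r)$.} Let $r=\lfloor n^\rho\rfloor$ and $\rho=h(\theta)$ with $0<\theta<1/2$. Fix $0<\theta'<\theta$, and let $D=\{\alpha:|\alpha|\leq\theta'k\}$. Then $2|D|\leq2n^{h(\theta')}\leq r$ for large $k$, and $\nN(D,D)$ contains all $c$ with $|c|\leq2\theta'k$. By Stirling's formula, there are at least $n^{g(h(\theta'))-o(1)}$ such $c$. Letting $\theta'\uparrow\theta$ gives $N_k(r)\geq n^{g(\rho)-o(1)}$.

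For the converse, let $D,D'$ attain $N_k(r)$, and let $C$ be uniformly distributed on $\nN(D,D')$. Given $C$, let $W$ be uniformly distributed on the face $\Gamma(C)$. Its coordinates are then independent, and $W_i=1$ with probability $C_i/2$. At least one of $W$ and $C-W$ lies in $D\cup D'$, and both have the same conditional law. So, given $C$, the Hamming distance from $W$ to $D\cup D'$ is zero with probability at least $1/2$. By the Efron--Stein inequality its conditional variance is at most $k/4$. Hence its mean is at most $\sqrt{k/2}$. We describe $W$ by a nearest point of $D\cup D'$ and the set of coordinates in which the two differ. For $k\geq2$ this bounds its entropy by
\[
\Ent(W)\leq\log_2r+k\,h\bigl(1/\sqrt{2k}\bigr)\leq(\rho+o(1))k .
\]

Condition on a value of $C_{<i}=(C_1,\dots,C_{i-1})$, and let $2\vartheta$ be the conditional mean of $C_i$. Then $W_i$ has entropy $h(\vartheta)$, and $C_i$ has entropy at most $g(h(\vartheta))$. (If $\vartheta>1/2$, consider $2-C_i$.) Also $\Ent(W_i\mid C_{<i})\leq\Ent(W_i\mid W_{<i})$, because $W_{<i}$ is obtained from $C_{<i}$ by independent coin tosses. Since $g$ is concave and increasing, the chain rule yields
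\[
\frac{\log_2N_k(r)}{k}=\frac1k\sum_{i=1}^k\Ent(C_i\mid C_{<i})\leq g\Bigl(\frac1k\sum_{i=1}^k\Ent(W_i\mid C_{<i})\Bigr)\leq g\Bigl(\frac{\Ent(W)}{k}\Bigr)\leq g(\rho)+o(1).
\]
This proves (c).
\end{proof}

\begin{remark}
The lower bounds for robust recovery hold even if the frame is chosen with full knowledge of the matrix. By \eqref{eq:sqrt}, for small $\eta$ the data of $\Pi$ are within the noise level $\eta$ of the data of some $X_t$ with $t$ of order $\sqrt\eta$. Every reconstruction method therefore has an error of at least this order on one of the two matrices. The gap to exact recovery already appears at logarithmic rank. For $r=2k+2$ and $D=D'=\{\alpha:|\alpha|\leq1\}$, robust recovery of $\Pi$ needs at least $\binom k3$ product bases, while $O(k^{2.59})$ suffice for exact recovery.
\end{remark}

\begin{remark}
Theorem~\ref{thm:upper} is weaker than the result of \cite{RT} in three respects. The low rank matrix must be positive semidefinite, the exceptional null set of frames depends on its range, and our proof gives no useful bound on $K$. Theorem~\ref{thm:main}(d) shows that the dependence on the range cannot be removed at the rate $nr^{\log_23}$. We do not know whether $k^{O(1)}N_k(r)$ product bases can determine all positive semidefinite matrices of rank $r$ simultaneously.
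\end{remark}

\end{document}
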